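# A Separation Between Least-Action Learning and Constant-Rate Backpropagation on Continuous Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principle of least cognitive action yields second-order laws for the weights of a network exposed to a stream, and these laws reduce to Backpropagation in a first-order limit. We prove that the limit can destroy the ability to learn. The problem is a single sine neuron with $d$ inputs and frequencies polynomial in $d$, observed along a random polygonal path, with supervision suspended while the target is close to zero. From small initial weights, the second-order laws with suitable constant parameters recover the teacher in polynomial time with high probability. So does their discretization, gradient descent with Polyak momentum. From the same weights, on the same stream and with the same square loss, continuous-time Backpropagation remains essentially no better than the zero predictor forever, for every constant learning rate. If the frames are instead drawn independently, with inverse-polynomial label errors that the second-order laws tolerate, then no polynomial-time algorithm learns the problem under the Learning With Errors assumption. The reason for the separation is that inertia carries the neuron through the critical points of its activation, whereas a first-order flow is reflected there.

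## I. Introduction

Betti, Gori, Marullo and Melacci [1] describe a neural network by constraints among its units and let it evolve, on an ordered stream of data, according to the principle of least cognitive action [2]. Weights and neurons have masses, and they obey second-order equations. For small masses and strong damping one recovers online Backpropagation, a connection recently recast in Hamiltonian terms [3]. The motivation of [1] is that shuffling discards the information in the order of the data, and that a mechanical law should be able to use it. However, in none of the configurations reported there is the second-order model more accurate than the gradient baseline. This leaves a basic question: can these laws learn anything that their first-order limit cannot?

Results on momentum [4] give reasons for doubt. With independent samples and small steps, momentum is equivalent to a rescaled learning rate [5]. It can fail to accelerate stochastic regression [6], and it can hurt when the optimum drifts [7]. Benefits are known in other settings, such as generalization on a structured classification task [8] and the escape from spurious trajectories of time-varying objectives by a proximal form of inertia [9].

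In this paper we answer the question positively, for a standard hard case of gradient methods: the periodic neuron. From independent Gaussian samples, periodic targets defeat approximate gradient methods [10] and standard stochastic gradient descent [11], and with small label noise they are cryptographically hard [12]. Convergence theorems for non-monotone neurons assume a dominant monotone component [13], or monotonicity on a region that the system visits [14]. Correlated examples are known to help purpose-built algorithms [15], even under cryptographic hardness of the independent case [16]. The closest result is that of Cornacchia, Mikulincer and Mossel [17]. They learn juntas of fixed size from random walks by layerwise training with a temporal-difference loss, and prove a lower bound for noisy large-batch methods with pointwise losses.

Our separation keeps the network, the pointwise loss, the stream and the small initialization fixed. The second-order model learns in polynomial time, while the continuous-time first-order model fails for all time and at every constant learning rate. Under Learning With Errors (LWE), the order of the frames is also indispensable. As in the experiments of [1], supervision is intermittent, and our positive result needs these interruptions. We know of no earlier separation of this kind.

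Several ingredients are classical. A stiff potential acts as a constraint [18], although here it degenerates whenever the teacher crosses a critical point. The limiting process combines Kaczmarz projections [19] with a persistent excitation argument [20]. The student follows the teacher much as a phase-locked loop does [21], and the hardness reduction adapts the idea of [12]. The new parts are the passage through the critical points and the lower bound that is uniform in the learning rate.

Section II sets up the two models. Section III states and proves the separation, and Section IV discusses its limits.

## II. Learning Framework

We begin with an example. Suppose that the activation is $\sigma(a)=-a^2/2$ and that the pre-activation of the teacher is $a^*=t$. The student has zero loss on the two lines $a=\pm t$, which cross at the critical point $a=0$. We call such a crossing a *fold*. The gradient vanishes at $a=0$, so it cannot push a first-order student across. That student arrives along $a=t$ and leaves along $a=-t$, and it sees a zigzag in place of the pre-activation of the teacher. A student with inertia keeps its velocity and leaves along $a=t$.

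Formally, we consider the network of [1] with input neurons $x^j$, one output neuron $x$, and constraints

$$x^j-e^j(t)=0,\qquad x-\sigma\Big(\sum_j w_jx^j\Big)=0 .$$

A teacher $w^*$ supplies the target $y=\sigma(a^*)$. We write

$$a=w\cdot e,\quad a^*=w^*\cdot e,\quad u=w-w^*,\quad r=u\cdot e,\quad \hat e=e/|e| .$$

The potential is $V=\frac12\chi(t)(x-y)^2$, where $\chi\in\{0,1\}$ is piecewise constant and right-continuous. A *gap* is a maximal interval on which $\chi=0$.

The stream $e$ is continuous, and affine on each *segment* $[k,k+1]$, $k=0,1,\dots$. The integer times are its *corners*. For some integer $D\ge2$ we assume:

- **(S1)** $1\le|e|\le2$, and the parallelogram spanned by $e(k)$ and $e(k+1)$ has area at least $1/D$.
- **(S2)** $\int_k^{k+D}(v\cdot e)^2dt\ge|v|^2/D$ for every vector $v$ and every corner $k$.

In particular $|\dot e|\le4$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

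### A. Principle of Least Cognitive Action

The action of [1], with dissipation factor $\exp(\vartheta t)$, is

$$\int \exp(\vartheta t)\Big(\frac{m_x}2\dot x^2+\frac{m_W}2|\dot w|^2-V\Big)dt .$$

We have omitted the kinetic energy of the input neurons, which is fixed by the constraints. Eliminating the multipliers from the Euler–Lagrange equations gives the *second-order model*

$$m_W(\ddot w+\vartheta\dot w)=-\big[\chi(x-y)+m_x(\ddot x+\vartheta\dot x)\big]\sigma'(a)\,e .\tag{1}$$

**Initial conditions.** We take $\dot w(0)=0$. The inputs in [1] are continuously differentiable, while ours have corners. There we impose the usual variational condition that $w$ and the momentum $m_W\dot w+m_x\dot x\,\sigma'(a)e$ be continuous.

For $m_x=0$, a discretization of (1) with step $h$ is Polyak's method:

$$w_{j+1}=w_j+(1-h\vartheta)(w_j-w_{j-1})-\frac{h^2}{m_W}\nabla_wV(jh,w_j),\qquad w_{-1}=w_0 .\tag{2}$$

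### B. Reduction to Backpropagation

Letting $m_x$, $m_W$ and $m_x/m_W$ tend to zero with $\eta=1/(m_W\vartheta)$ fixed gives, as in [1], the *first-order model*

$$\dot w=-\eta\,\chi\,(x-y)\,\sigma'(a)\,e .\tag{3}$$

This is continuous-time online Backpropagation. The same three quantities will be small in our use of (1), but the damping will grow much more slowly than $1/m_W$.

## III. Theoretical Analysis

The task is the following. Let $d\ge2$, and let $X(0)$ be uniform in $[0,1]^d$. During $[k,k+1]$ only the coordinate $i\equiv k+1\pmod d$ moves. It travels at constant speed from $X_i(k)$ to the fractional part of $X_i(k)+U_k$, where the $U_k$ are independent and uniform in $[1/4,3/4]$. Thus every step has length in $[1/4,3/4]$, and every $X(k)$ is uniform in the cube. The input, including a bias, is $e=(1,X/\sqrt d)$.

Put $D=600d$ and $F=\lceil D^{c_2}\rceil$, where $c_2\geq1$ is the absolute constant of Theorem 3 below. The activation is $\sigma=\sin$, and the target is

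$$y=\sin\big(2\pi\,\nu\cdot(X-X(0))\big),\qquad \nu\in\mathbb Z^d\cap[F,3F]^d ,$$

with $\nu$ unknown. Supervision is suspended when $|y|<\delta:=10^{-4}/D$. The *test error* is the mean squared error for uniform $X$, so the zero predictor has test error $1/2$. An *independent frame* has the law of $X(t)$ at a uniform time $t\in[0,d]$, taken from an independent copy of the path. This law is the same on every sweep of the coordinates.

We use decisional LWE in normal form [22], [23]. It asserts that, for every polynomially bounded prime $q(d)\ge d$, samples $(A,\,A\cdot s+\epsilon \bmod q)$ cannot be distinguished from uniform ones in polynomial time. Here $A$ is uniform in $\mathbb Z_q^d$, and the errors $\epsilon$ and the entries of the secret $s$ are independent rounded centered Gaussians of variance $d$.

**Theorem 1.** *Consider the above task, with $|w(0)|\le1/200$.*

*(i) For $\varepsilon,\rho\in(0,1)$ there are integers $T$ and $\vartheta$, independent of $\nu$ and polynomially bounded in $d$, $1/\varepsilon$ and $1/\rho$, with the following property. If $m_W=\vartheta^{-11}$ and $0\le m_x\le m_W^4$, then with probability at least $1-\rho$ the solution of (1) satisfies $|w(T)-w^*|\le\varepsilon$. This remains true if the labels have arbitrary errors of size at most $m_W/4$ and the switching times of $\chi$ are displaced by at most $m_W$. It also holds for (2) with $h=m_W^3$.*

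*(ii) For every $\eta>0$, every realization of the stream and every $t\ge0$, the solution of (3) with exact labels has test error at least $1/2-C/F$.*

*(iii) Assume LWE and fix $p>0$. No polynomial-time algorithm, given independent frames whose labels have arbitrary errors of size at most $d^{-p}$, outputs for every teacher an efficiently computable predictor with test error at most $1/4$ with probability $2/3$.*

Sections III-A and III-B prove deterministic results about the two models on general streams. Section III-C deduces Theorem 1.

### A. Analysis of the Second-Order Model

We compare $u$ with an *ideal process* $\bar u$, which does not involve the masses. Set $\bar u(0^-)=u(0)$. In a gap, $\bar u$ is constant. Whenever supervision starts, including at time $0$ if $\chi(0)=1$, $\bar u$ is replaced by its orthogonal projection on $e^\perp$. While supervision lasts, $\bar u$ solves

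$$\dot v=-(v\cdot\dot{\hat e})\,\hat e .\tag{4}$$

Solutions of (4) that start in $e^\perp$ stay in $e^\perp$ and preserve their inner products. We call them *parallel*. Consequently $|\bar u|$ never increases.

A *node* is a corner or a switching time of $\chi$. Put $b(t)=\sigma'(a^*(t))$, so that the folds are the zeros of $b$. For an integer horizon $T$ and a number $\Lambda\ge2$, assume on $[0,T]$:

- **(A1)** $\sigma\in\mathcal C^3$, with $|\sigma'|,|\sigma''|,|\sigma'''|\le1$, and $T,|w^*|,|u(0)|\le\Lambda$.
- **(A2)** Consecutive nodes are at least $1/\Lambda$ apart, $|b|\ge1/\Lambda$ at the nodes, and $|b|+|\dot b|\ge1/\Lambda$ elsewhere.
- **(A3)** Whenever supervision starts, $|\bar u(t^-)\cdot e(t)|\le|b(t)|/100$.

Condition (A2) says that the folds are crossed transversally. Condition (A3) says that the initial error and the gaps are small enough for the student to stay on the branch of the teacher.

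**Proposition 1.** *There is an absolute constant $c_1$ such that the following holds. Assume (S1) and (A1)–(A3). Let $\vartheta\ge\Lambda^{c_1}$, $m_W=\vartheta^{-11}$ and $0\le m_x\le m_W^4$, and let the label errors be at most $m_W/4$. Then the solution of (1) satisfies*

$$|u(t)-\bar u(t^-)|\le\vartheta^{-1/3}\quad\text{at every node }t\le T .$$

*Proof.* Put $K=1/m_W=\vartheta^{11}$. The letter $L$ denotes a quantity bounded by an absolute power of $\Lambda$. By the choice of $c_1$, each such quantity is negligible compared with the positive powers of $\vartheta$ that appear below. We argue by continuity, assuming that $|u|\le2\Lambda$ and $|\dot u|\le K$. Our estimates will strictly improve both bounds.

*Step 1: a perturbed equation.* Write (1) as

$$\ddot u+\vartheta\dot u=-K\chi\,\sigma'(a)\big(\sigma(a)-\sigma(a^*)\big)e+\xi .\tag{5}$$

The label errors contribute at most $1/2$ to $|\xi|$. Since $m_x/m_W\le K^{-3}$ and $|\ddot x+\vartheta\dot x|\le L(K^2+|\xi|)$, the neuron mass contributes at most $LK^{-3}(K^2+|\xi|)$. Hence $|\xi|\le1$. At a corner, continuity of the momentum shows that $\dot u$ jumps by at most $LK^{-3}\le1$. From now on we use only (5) and these two bounds.

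We show by induction over the nodes that $|\dot u(t^-)|\le30\Lambda$ at each node, and that the error $|u(t)-\bar u(t^-)|$ grows by at most $L\vartheta^{-1/2}$ from one node to the next. There are at most $\Lambda^2+1$ nodes, so this proves the proposition.

Let $s<s'$ be consecutive nodes. If $\chi=0$ between them, then (5) shows that $u$ moves by at most $L/\vartheta$ and that $|\dot u(s'^-)|\le1$, while $\bar u$ is constant. We may therefore assume that $\chi=1$ on $[s,s')$. By (A3) and the induction hypothesis,

$$|r(s)|\le|b(s)|/50,\qquad|\dot r(s^+)|\le L .$$

*Step 2: directions orthogonal to the input.* Let $v$ be a parallel unit field, and put $q=\dot u\cdot v-u\cdot\dot v$. The main force in (5) is orthogonal to $v$, so

$$\dot q=-\vartheta(q+u\cdot\dot v)+\xi\cdot v-u\cdot\ddot v,\qquad \frac d{dt}\Big(u\cdot v+\frac q\vartheta\Big)=u\cdot\dot v+\frac{\xi\cdot v-u\cdot\ddot v}\vartheta .$$

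Here $|\ddot v|\le L$ and $|u\cdot\dot v|\le\min(4|r|,8\Lambda)$. The first identity gives $|q|\le L$ throughout, and $|q(s'^-)|\le8\Lambda+1$. Together with the second identity, this yields

$$|\dot u|\le L(1+|\dot r|),\qquad \big|(u\cdot v)(t)-(u\cdot v)(s)\big|\le\frac L\vartheta+4\int_s^t|r| .\tag{6}$$

*Step 3: a Lyapunov function for the residual.* Put

$$g=u\cdot\dot e,\qquad \Delta=\sigma(a^*+r)-\sigma(a^*),\qquad U(t,r)=\tfrac12|e|^2\Delta^2 .$$

Since $\ddot e=0$, equations (5) and (6) give

$$\ddot r+\vartheta\dot r+KU_r=\vartheta g+\zeta,\qquad |g|\le L,\qquad|\dot g|+|\zeta|\le L(1+|\dot r|).\tag{7}$$

Call the state *locked* if $|r|\le|b|/10$. In that case $\Delta=br(1+\theta)$ and $\sigma'(a)=b(1+\theta')$, with $|\theta|\le1/20$ and $|\theta'|\le1/10$. Also $\partial_t\Delta=r\dot b+O(Lr^2)$. Writing $\ell=\dot b/b$ and $\ell_+=\max(\ell,0)$, we get

$$0.45\,b^2r^2\le U\le2.21\,b^2r^2,\qquad rU_r\ge U,\qquad U_t\le(2.2\,\ell_++L)U .$$

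Define

$$E=\tfrac12\dot r^2+KU,\qquad H=E+\frac\vartheta2r\dot r+\frac{\vartheta^2}4r^2-\vartheta gr+\vartheta^{-2},\qquad J=H/b^4 .$$

Suppose that the state is locked and that $|b|\ge\vartheta^{-3}$. Then $|r|\le2\vartheta^{-5/2}\sqrt E$, so the ratio $H/(E+\vartheta^{-2})$ lies in $[0.99,1.01]$. In particular,

$$r^2/b^2\le2.3\,J/K .\tag{8}$$

Thus the lock persists as long as $J\le K/500$. Differentiating along (7) gives

$$\dot H=-\frac\vartheta2\dot r^2-\frac\vartheta2KrU_r+KU_t+\zeta\dot r+\frac\vartheta2r(\vartheta g+\zeta)-\vartheta\dot gr .$$

The first two terms sum to at most $-\vartheta E/2$, and the last three to at most $L(E+\sqrt E)$. Therefore

$$\dot H\le\Big(-\frac\vartheta4+3\ell_+\Big)H+\frac L\vartheta,\qquad \dot J\le\Big(-\frac\vartheta4+3\ell_+-4\ell\Big)J+\frac L{\vartheta b^4}.\tag{9}$$

*Step 4: crossing the folds.* A *passage* is a component of $\{|b|<1/(2\Lambda)\}$ in $[s,s']$. By (A2), $b$ crosses it monotonically, with $|\dot b|\ge1/(2\Lambda)$. Call the remaining intervals *regular*. Each regular interval contains a point with $|b|\ge1/\Lambda$, either at a node or at an interior maximum of $|b|$. Since $|\dot b|\le L$, it lasts at least $1/L$.

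On a regular interval, (9) gives $\dot J\le-\vartheta J/5+L/\vartheta$. If the state is locked and $J\le K/500$ at its beginning, both properties persist, and $H\le L\vartheta^{-2}$ at its end. This last bound depends on the past only through $J\le K/500$, so constants do not accumulate over successive folds. At time $s$ we have $J\le1.01\cdot2.21K/2500+L\le K/500$, as required.

Now consider a passage entered with $H\le L\vartheta^{-2}$. It has three phases.

1. While $|b|$ decreases to $\vartheta^{-3}$, we have $\ell_+=0$, and (9) preserves $H\le L\vartheta^{-2}$. Hence $J\le L\vartheta^{10}$, and the lock persists. At the end of this phase, $|r|\le L\vartheta^{-7/2}$ and $|\dot r|\le L/\vartheta$.

2. The phase $|b|\le\vartheta^{-3}$ lasts at most $L\vartheta^{-3}$. As long as $|r|\le\vartheta^{-3}$ and $|\dot r|\le1$, we have $K|U_r|\le16\vartheta^2$, and so $|\ddot r|\le L\vartheta^2$. Thus $\dot r$ changes by at most $L/\vartheta$, and $r$ by at most $L\vartheta^{-4}$. The student leaves this phase locked, with $H\le L\vartheta^{-2}$ and $J\le L\vartheta^{10}$.

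3. While $|b|$ increases again, $\ell>0$, and (9) gives $\dot J\le L/(\vartheta b^4)$. Since $\int b^{-4}dt\le L\vartheta^9$, we keep $J\le L\vartheta^{10}\le K/500$.

The next regular interval therefore starts as required.

*Step 5: closing the induction.* By (8) and Step 4,

$$|r(t)|\le L\exp\big(-\vartheta(t-s)/10\big)+L\vartheta^{-1/2}\qquad\text{on }[s,s'] .$$

Moreover $|r|\le1/10$ and $|\dot r|\le\sqrt K$ throughout, and $|\dot r(s'^-)|\le1$.

By (6), $u\cdot v$ changes by at most $L\vartheta^{-1/2}$ for each parallel unit field $v$, whereas $\bar u\cdot v$ does not change. Also $|r(s')|\le L\vartheta^{-1/2}$ and $\bar u(s'^-)\cdot e(s')=0$. So the error grows by at most $L\vartheta^{-1/2}$. The bounds on $q(s'^-)$ and $\dot r(s'^-)$ give $|\dot u(s'^-)|\le24\Lambda+2\le30\Lambda$. Finally, the same estimates give $|u|\le\Lambda+1/2$ and $|\dot u|\le L\sqrt K$ on the whole interval, which closes the continuity argument. ∎

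If $\chi\equiv1$, then $|\bar u|$ is constant after time $0$. In the regime of Proposition 1, a permanently supervised student therefore follows the target closely without approaching the teacher. The progress comes from the gaps.

**Theorem 2.** *In addition to the hypotheses of Proposition 1, assume (S2), and assume that every segment contains in its interior a gap of length at least $\tau$. Then*

$$|w(T)-w^*|\le2|u(0)|\exp(-c\tau^2T/D^6)+\vartheta^{-1/3}.$$

*Proof.* It suffices to bound $|\bar u(T^-)|$. Let $s_k$ be the first supervised instant in $[k,k+1)$. Let $z_k$ be the norm of the component of $\bar u(s_k)$ in the plane spanned by $e(k)$ and $e(k+1)$. Let $j_k$ be the size of the jump of $\bar u$ at $s_{k+1}$, which may be zero.

On $[s_k,k+1)$ only the component in that plane moves, and its norm does not increase. During a gap of length at least $\tau$, the input turns by an angle whose sine is at least $\tau/(4D)$. The projection that follows multiplies the norm of the component by the absolute value of the cosine. Hence

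$$|\bar u(s_k)|^2-|\bar u(s_{k+1})|^2\ge\frac{\tau^2}{16D^2}z_k^2+j_k^2 .\tag{10}$$

On $[s_k,s_{k+1}]$ we have $|\bar u-\bar u(s_k)|\le2z_k+j_k$ and $|\bar u\cdot e|\le2(z_k+j_k)$. For the second bound, note that $\bar u\cdot e$ is affine on $[k+1,s_{k+1})$.

Put $S=\sum_{k=n}^{n+D}(z_k+j_k)$. It follows that $|\bar u(s_n)\cdot e(t)|\le6S$ on $[n+1,n+1+D]$. By (S2) and Cauchy–Schwarz,

$$|\bar u(s_n)|^2\le CD^3\sum_{k=n}^{n+D}(z_k^2+j_k^2).$$

Summing (10), we find that $|\bar u|^2$ contracts by a factor $1-c\tau^2/D^5$ every $D+1$ segments. ∎

### B. Analysis of the First-Order Model

In this subsection $\sigma=\sin$, the labels are exact, and the stream satisfies (S1) and (S2). We also assume:

- **(P)** $N\le|\dot a^*|\le9N$ on every segment, and the gaps are the intervals on which $|y|<\delta=10^{-4}/D$.

In particular $|w^*|\ge N/4$.

**Theorem 3.** *There is an absolute constant $c_2$ such that, under these assumptions, if $N\ge D^{c_2}$ and $|w(0)|\le1/4$, then the solution of (3) satisfies $|w(t)|\le N^{3/4}$ for every $\eta>0$ and every $t\ge0$.*

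We need two lemmas. By (3),

$$\dot a=\kappa\chi\cos a\,(y-\sin a)+\beta,\qquad\kappa=\eta|e|^2\in[\eta,4\eta],\qquad\beta=w\cdot\dot e .\tag{11}$$

Put $M=\min(\eta,N)$. The first lemma shows that the student is reflected at every fold, however large $\eta$ is.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. If $a$ solves the scalar equation (11) with any measurable $\beta$ satisfying $|\beta|\le c_0M$, and $|a(0)|\le1$, then*

$$|a|\le\frac\pi2-\alpha_0,\qquad\alpha_0=c_0\min\big(1,(N/\eta)^{1/3}\big).$$

*Proof.* By symmetry, it suffices to exclude that $\alpha=\pi/2-a$ reaches $\alpha_0$ at some time $t_1$. Put $\psi=\arccos y$ and $B=c_0M$, and use the reversed time $s=t_1-t$. Since $\cos\psi-\cos\alpha\le\alpha^2/2-\psi^2/5$, for $0\le\alpha\le1$ we have

$$\alpha'=\beta+\kappa\chi\sin\alpha\,(\cos\psi-\cos\alpha)\le B+2\eta\chi\alpha^3-\eta\chi\psi^2\alpha/6 .$$

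Let $\bar\alpha'=2B-\eta\chi\psi^2\bar\alpha/12$, with $\bar\alpha(0)=\alpha_0$. Then

$$\bar\alpha(s)\le\alpha_0+2B\int_0^s\exp\Big(-\frac\eta{12}\int_{s-l}^s\chi\psi^2\Big)dl .$$

In any interval of length $l\ge C/N$, a fixed fraction is covered by full periods of $y$ that contain no corner. Thus $\int\chi\psi^2\ge cl$ on that interval. This gives, for all $s$,

$$\bar\alpha\le\alpha_0+CB(1/N+1/\eta)\le Cc_0 .$$

Suppose next that $\psi(s)\le1$. For $l\le1/(20N)$, the interval $[s-l,s]$ is supervised. On half of it, $\psi$ is the absolute value of an affine function whose slope has modulus at least $N$. Hence $\int_{s-l}^s\chi\psi^2\ge cN^2l^3$. Combining this with the preceding bound and monotonicity in $l$, the integral is at least $c\min(N^2l^3,l)$ for all $l$. At these times,

$$\bar\alpha(s)\le\alpha_0+CB\big((\eta N^2)^{-1/3}+1/\eta\big)\le C\alpha_0 .$$

The constants so far do not depend on $c_0$. For small $c_0$, we therefore have $2\eta\bar\alpha^3\le Cc_0^2B\le B$ where $\psi\le1$, and $2\bar\alpha^2\le\psi^2/12$ where $\psi\ge1$. In both cases $\bar\alpha$ is a supersolution of the equation for $\alpha$. So $\alpha\le Cc_0<1/2$ all the way back to $t=0$, which contradicts $|a(0)|\le1$. ∎

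The second lemma shows that the reflected motion has almost zero mean.

**Lemma 2.** *Under the hypotheses of Lemma 1, suppose that $\beta=0$ on $[k,k+1]$. If $|\varphi|,|\dot\varphi|\le C$ on that segment, then $\big|\int_k^{k+1}\varphi a\,dt\big|\le CM^{-1/2}$.*

*Proof.* Put $p=\operatorname{artanh}(\sin a)$. Then $\dot p=\kappa\chi(y-\tanh p)$, and Lemma 1 gives

$$|p|\le C+\tfrac13\log_+(\eta/N).\tag{12}$$

Let $h=\pi/|\dot a^*|$ be the half-period, and work on $[k,k+1-h]$. A shift by $h$ preserves $\chi$ and reverses $y$. So $\tilde p(t)=-p(t+h)$ solves the same equation as $p$, with $\kappa(t+h)=\kappa(t)(1+O(1/N))$ in place of $\kappa(t)$. For $P=|p-\tilde p|$ and $Q=|\tanh p-\tanh\tilde p|$, this gives

$$\dot P\le\kappa\chi\,(C/N-Q).\tag{13}$$

Divide by $\kappa$ and integrate by parts. Using (12), we obtain

$$\int\chi Q\le C/N+C\sup P/\eta\le C/M .$$

It remains to control $Q$ in the gaps, where it is constant. All but a bounded number of the gaps are contained in the working interval together with the preceding descent of $|y|$ from $3/4$ to $\delta$. The exceptional gaps contribute $O(1/N)$ to $\int Q$.

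During such a descent, $|p|$ decreases at rate at least $\eta/5$ whenever $|p|\ge2$. The part from $3/4$ to $1/2$ lasts at least $c/N$. By (12), therefore, $|p|\le C$ on the interval $I$ where $|y|$ falls from $1/2$ to $\delta$. The same holds for $\tilde p$, so $cP\le Q\le P$ on $I$.

By (13), $P$ cannot increase on $I$ while it exceeds $C/N$. The value of $Q$ in the gap is thus at most $C(Q(t)+1/N)$ for every $t\in I$. The gap is no longer than $C|I|$, so it contributes at most $C\int_IQ+C/N^2$. Summing over the $O(N)$ gaps gives $\int Q\le C/M$.

The function $\arcsin$ is Hölder continuous of exponent $1/2$, so $|a(t)+a(t+h)|\le C\sqrt Q$. Finally,

$$2\int_k^{k+1}\varphi a=\int_k^{k+1-h}\varphi(t)\big(a(t)+a(t+h)\big)dt+O(1/N),$$

and Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 3.* We treat two ranges of $\eta$, in each case by a continuity argument.

*Case 1: $\eta\le N^{3/4}$.* Put $R=\max(1/2,c_0\eta/4)$, which is comparable to $1+\eta$, and assume that $|w|\le R$. If $R=1/2$, then $|a|\le1$. Otherwise Lemma 1 gives $|a|\le\pi/2-c_0$. In both cases $a\sin a\cos a\ge ca^2$ and $|\dot a|\le C(1+\eta)$.

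On each segment, $\chi y$ has a primitive of size $O(1/N)$. Put

$$I=\int_k^{k+D}\chi a^2,\qquad\epsilon_1=CD\eta(1+\eta)/N .$$

Integrating by parts the terms that contain $y$, we obtain, for $t\in[k,k+D]$,

$$|w(t)|^2\le|w(k)|^2-c\eta\int_k^t\chi a^2+\epsilon_1,\qquad|w(t)-w(k)|\le\epsilon_1+C\eta\sqrt{DI}.\tag{14}$$

The gaps occupy at most $1/8$ of a segment, and an affine function $f$ on a segment satisfies $\sup f^2\le4\int f^2$. Hence $\int\chi f^2\ge\frac12\int f^2$. Apply this to $f=w(k)\cdot e=a-(w(t)-w(k))\cdot e$. Then (S2) and (14) give

$$|w(k)|^2\le CD^3(1+\eta)^2I+CD^2\epsilon_1^2 .$$

For large $c_2$, we have $CD^2\epsilon_1^2\le R^2/8$ and $\epsilon_1\le R^2/10$. If $|w(k)|\ge R/2$, it follows that $I\ge c/D^3$. Since $(1+\eta)/N\le2N^{-1/4}$, the dissipation $c\eta I$ then exceeds $\epsilon_1$, and $|w(k+D)|\le|w(k)|$.

By induction, $|w|^2\le R^2/4+\epsilon_1$ at the multiples of $D$. Thus $|w|^2\le R^2/4+2\epsilon_1<R^2$ at all times, and $R\le N^{3/4}$.

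*Case 2: $\eta\ge N^{3/4}$.* Assume that $|w|\le N^{2/3}$. Then Lemma 1 applies, and $|a|<\pi/2$.

Fix a segment $[k,k+1]$, and let $A\in[1/D,4]$ be the area in (S1). Let $e'$ be the unit vector defined by $\dot{\hat e}=Ae'/|e|^2$, and put $z=w\cdot e'$ and $z_k=z(k^+)$. Since $\dot w$ is parallel to $e$,

$$\dot z=-\varphi a,\qquad\varphi=A/|e|^3\in[1/(8D),4],\qquad\beta=Az/|e|+O(1).\tag{15}$$

In particular $|z-z_k|\le2\pi$. Let $Z=|w-(w\cdot\hat e)\hat e|$. This quantity is continuous at the corners, and $Z^2-z^2$ is constant on the segment.

Suppose that $z_k\ge C_1D$, with $C_1$ a large constant. Then $\beta\ge z_k/(4D)$ on the segment. Let $a_0$ be the solution of (11) obtained by replacing $\beta$ with $0$ after time $k$. By comparison, $a\ge a_0$. In a gap that starts at a time $t_j$, we also have

$$a(t)-a_0(t)\ge(t-t_j)\,z_k/(4D).$$

The segment contains at least $N/4$ complete gaps, each of length at least $2\delta/(9N)$. Therefore

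$$\int_k^{k+1}\varphi(a-a_0)\ge\gamma z_k,\qquad\gamma=\frac c{D^4N}.$$

Lemma 2 gives $|\int\varphi a_0|\le\epsilon_2:=CN^{-3/8}$. By (15), the final value of $z$ lies between $0$ and $(1-\gamma)z_k+\epsilon_2$. Convexity of the square now gives

$$Z(k+1)^2\le Z(k)^2-\gamma z_k^2+\epsilon_2^2/\gamma .\tag{16}$$

The case $z_k\le-C_1D$ is symmetric. If $|z_k|<C_1D$, then $Z^2$ changes by at most $CD$ and $\gamma z_k^2\le C$, while $\epsilon_2^2/\gamma\ge cD^4N^{1/4}$. So (16) holds on every segment.

On segment $k$, the vector $w$ moves only in the plane of that segment, and by at most $C(|z_k|+1)$. Hence, on $[n,n+D]$,

$$|w(n)\cdot e|\le C\sum_{k=n}^{n+D-1}(|z_k|+1).$$

By (S2), $\sum z_k^2\ge cZ(n)^2/D^3-D$. Summing (16), we find that $Z(n+D)\le Z(n)$ whenever

$$Z(n)\ge CD^2(1+\epsilon_2/\gamma),$$

and the right-hand side is at most $CD^6N^{5/8}$. Also, $Z$ changes by at most $2\pi D$ during $D$ segments, and $|w|\le Z+\pi/2$. Thus $|w|\le CD^6N^{5/8}<N^{2/3}$ at all times, provided that $c_2$ is large enough. ∎

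### C. Comparison between the Two Models and Independent Sampling

*Proof of Theorem 1.* We first check the assumptions on the stream. Each step of $e$ has length at least $1/(4\sqrt d)$ and is orthogonal to the bias coordinate, which equals $1$. This gives (S1).

For (S2), let $I$ be the integral of $(v\cdot e)^2$ over $d$ consecutive segments. The segment that moves coordinate $i$ contributes at least $v_i^2/(192d)$, so $\sum_{i\ge1}v_i^2\le192dI$. Moreover, $|v_0|\le|v\cdot e|+(\sum_{i\ge1}v_i^2)^{1/2}$ at every time. Hence $|v|^2\le2I+576dI\le DI$.

The teacher is $w^*=2\pi(-\nu\cdot X(0),\sqrt d\,\nu)$. It satisfies (P) with $N=\pi F/2$. Also $a^*(0)=0$, and $|u(0)|\le24dN+1\le DN$.

*(i)* Every segment contains in its interior a gap of length at least $\tau=c/(DN)$. Take

$$T=\lceil CN^2D^8\log(DN/\varepsilon)\rceil .$$

Conditionally on the past, each phase $a^*(k)$ with $k\ge1$ has a bounded density modulo $2\pi$. So, with probability at least $1-\rho$, all these phases up to time $T$ are at distance at least $c\rho/T$ from the set

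$$\{\pi/2,\ \arcsin\delta,\ -\arcsin\delta\}+\pi\mathbb Z .$$

We also have $|b|+|\dot b|\ge1$. On this event, (A1) and (A2) hold with $\Lambda=CDNT/\rho$.

A gap lasts at most $5\delta/N$, and $|\dot e|\le1$. At the beginning of a gap, $\bar u\cdot e$ is zero, except for the first gap, where it equals $w(0)\cdot e(0)$. At the end of any gap, therefore,

$$|\bar u\cdot e|\le\frac{\sqrt2}{200}+5D\delta<0.008,\qquad|b|=\sqrt{1-\delta^2}.$$

This proves (A3). Choose an integer $\vartheta\ge\max(\Lambda^{c_1},(4/\varepsilon)^3)$ of that order. Theorem 2 then gives $|w(T)-w^*|\le\varepsilon/2$. All these verifications have enough slack to survive a displacement of the switching times by $2m_W$.

For the recursion (2), put $K=1/m_W$ and $p_j=(w_j-w_{j-1})/h$. The gradient of $V$ is bounded, so $|p_j|\le K$. Let $\tilde w$ start at $w_0$, with a velocity that interpolates the $p_j$ linearly. Then $\tilde w(jh)=w_j-hp_j/2$, and on $(jh,(j+1)h)$,

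$$\ddot{\tilde w}=-\vartheta p_j-K\nabla_wV(jh,w_j).$$

Hold $\chi$ constant between sampling times, which moves its switching times by at most $h$. As long as $|\tilde w-w^*|\le2\Lambda$, the curve $\tilde w-w^*$ solves (5) with $|\xi|\le1/2+CK^2h\le1$. Steps 1–5 of Proposition 1 apply to it, and $|\tilde w(T)-w_{T/h}|\le hK$.

*(ii)* Theorem 3 gives $|w|\le N^{3/4}$ at all times. Thus both $a^*+a$ and $a^*-a$ have frequency at least $F$ in the variable $X_1$. Integrating in that variable gives $|\mathbb E[\sin a\sin a^*]|\le C/F$. Since $\mathbb E\sin^2a^*=1/2$, the test error is at least $1/2-C/F$.

*(iii)* Choose a polynomially bounded prime $q\ge4\pi d^{p+2}$, and consider LWE samples $(A,B)$. Except with exponentially small probability, all entries of $s$, and all of the polynomially many errors, have modulus at most $d$. Then $\nu=s+2F\mathbf 1$ is an admissible frequency vector.

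Draw $X(0)$ uniformly. For each sample, draw $\zeta$ uniformly in $[0,1)^d$, and set

$$x=\frac{A+\zeta}q,\qquad X=x+X(0)\bmod1,\qquad\tilde y=\sin\big(2\pi(B/q+2F\,\mathbf 1\cdot x)\big).$$

The point $X$ is uniform in the cube. The label $\tilde y$ differs from the label of the teacher by at most $2\pi(d+d^2)/q\le d^{-p}$.

To obtain independent frames, draw a coordinate $i$ and an independent copy $(Y,Y')$ of the endpoints of a scalar step. If $X_i$ lies between $Y$ and $Y'$, accept the example with probability $1/(4|Y-Y'|)$, and otherwise reject it. The overall acceptance probability is $1/4$, and an accepted point has exactly the law of a frame.

Run the supposed learner on the accepted examples, and clip its predictions to $[-1,1]$. Estimate its squared error on fresh examples $(X,\tilde y)$, without rejection. For LWE samples, the expected squared error is at most $1/4+o(1)$ with probability at least $2/3-o(1)$. For uniform samples, $\tilde y$ has conditional mean $0$ and variance $1/2$ given $X$, so every predictor has expected squared error at least $1/2$. This distinguishes the two cases in polynomial time, contrary to the assumption. ∎

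## IV. Conclusions and Future Work

The second-order laws of [1] can solve a learning problem that their Backpropagation limit never solves at any constant rate. On this problem the mass of the weights carries the student through the folds, and the gaps in the supervision turn tracking into convergence. Under LWE, and with small label errors, independent frames cannot replace the ordered stream.

The result concerns one trainable neuron, and the polynomial exponents are large and have not been optimized. The neuron mass $m_x$ is tolerated by the proof but plays no active part. The lower bound covers the continuous-time model (3) with small initial weights, a constant learning rate, and the same supervision as the second-order model. It does not cover learning-rate schedules, discrete steps, other supervision patterns or wider students. Extending it to those cases, and finding an analogue of the fold crossing for trainable hidden layers, are the natural next questions.
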